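# Reasoning about Information Rates and Probabilities in Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quality extensions of HyperLTL measure how well, or how soon, a system meets a security requirement. Measuring the information leaked per step further requires counting executions or summing their probabilities. We show that such rates can be computed to any precision, under arbitrary alternation of counting, maximisation and minimisation.

Over finite executions, we compute the upper and lower exponential growth rates of every expression built from regular languages and non-negative rational weights by products, rational powers, and nested sums, maxima and minima over words. It follows that the Rényi capacity per step of a finite-state channel with rational probabilities is computable for every positive rational order other than 1, and for order ∞, without any ergodicity assumption. At order 1, the Shannon capacity, it is known to be uncomputable.

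Over infinite executions, we extend HyperLTL with computable continuous connectives, computable discounting, long-run averages of temporal formulas, a Hausdorff dimension quantifier and an expectation quantifier. On finite Markov chains with rational data, promise model checking is decidable for a quantifier prefix if and only if its expectation quantifiers precede all the others.

**Keywords:** hyperlogics, quantitative information flow, weighted automata, promise model checking.

## 1 Introduction

Whether a program keeps its secrets cannot be read off a single execution. HyperLTL [9] expresses such requirements by quantifying over several traces. Since realistic systems usually leak something, Graepler, Monmege and Talbot [15] proposed to grade its formulas in $[0,1]$, following the treatment of LTL by Almagor, Boker and Kupferman [2]. They study fuzzy connectives and discounting. For discounting, they solve model checking under the *promise* that the value differs from the threshold. They distinguish their approach from counting, set weighted logics aside because of undecidability, and leave probabilistic hyperproperties for future work.

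We show that the same promise makes room for counting and probabilities. Consider two examples. First, let $W(y\mid x)$ be the probability that a system outputs $y$ on the secret input $x$, both of length $n$. Its worst-case min-entropy leakage per step [22, 7] is

$$\frac1n\log\sum_y\max_x W(y\mid x).\tag{1}$$

As $W$ is itself a sum over hidden runs, this expression alternates three times between aggregation operators: sum, maximum, sum. Second, let $\mathrm{same}_{\mathrm{low}}(\pi,\pi')$ say that two traces currently agree on the public propositions. We will give a meaning to

$$\forall\pi\ \mathsf D\pi'\quad \mathbf G\,\mathrm{same}_{\mathrm{low}}(\pi,\pi').\tag{2}$$

Here $\mathsf D$ measures the Hausdorff dimension of the set of traces that an observer confuses with $\pi$. Thus (2) is a guaranteed rate of uncertainty.

Section 3 treats expressions such as (1). We prove that their growth rates are computable at every nesting depth (Theorem 11). Unbounded nesting lets us run an optimisation algorithm inside an expression, and thereby maximise over all prior distributions. This computes the Rényi capacities of finite-state channels at positive rational orders other than 1 (Theorem 12). Elkouss and Pérez-García [13] proved that order 1 must be excluded.

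Section 4 treats infinite traces. The logic has continuous connectives, discounting, long-run averages, and the quantifiers $\forall$, $\exists$, $\mathsf D$ and $\mathsf E$ (expectation). Promise model checking is decidable exactly for the prefixes in $\mathsf E^*\{\forall,\exists,\mathsf D\}^*$ (Theorem 18).

Both sections eliminate counting in favour of maximisation, at a small cost per position. To alternate this with minimisation, we prove an approximate complementation property for projections of min-plus automata. All our algorithms approximate. Exact comparison is already undecidable for the joint spectral radius of non-negative matrices [6] and for limit-average automata [12, 16].

The closest technique is that of Colcombet and Daviaud [10]. They use factorisation trees and idempotent matrices to compare distance automata approximately, which covers one alternation between maximum and minimum. Meyerovitch and Young [20] compute such a max–min value exactly for primitive graphs. Michaliszyn and Otop [21] approximate the expected value of a nondeterministic limit-average automaton, which corresponds to the prefix $\mathsf E\exists$. Counting in HyperLTL has been studied against fixed finite bounds [14]. Leakage rates have been studied for Shannon entropy on Markov chains [5] and for deterministic transducers [19], and Hausdorff dimension is a classical measure of $\omega$-languages [23]. The probabilistic hyperlogics of [1, 8] compare probabilities of temporal events, whereas our expectations are taken over nested counting and optimisation.

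## 2 Preliminaries

Words of equal length are read together as one word over a product alphabet. In a pair $(w,x)$, we call $x$ a *lift* of $w$. We write $w[I]$ for the factor on an interval $I$ of positions. Logarithms have base 2 unless indicated. To *compute* a real number means to produce a rational approximation to any requested precision. We freely use the effective equivalence between monadic second-order logic (MSO) and automata on finite and infinite words [24].

**Min-plus automata.** A *min-plus automaton* $\mathcal A$ is a nondeterministic finite automaton with a rational cost on each transition. We require every non-empty word $z$ to have an accepting run, and $\mathcal A(z)$ is the least cost of such a run. Let $q$ be the number of states. Let $M(z)_{pp'}$ be the least cost of a path from $p$ to $p'$ on $z$, or $\infty$ if there is none. The *support* $\sigma(z)$ is the set of pairs with finite cost. The map $\sigma$ is a morphism into the semigroup $R$ of binary relations on states.

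An idempotent $e\in R$ is transitive. Its *components* are the classes of the partial equivalence $e\cap e^{-1}$. For a component $P$, write $p\to P\to p'$ if $(p,s),(s,p')\in e$ for all $s\in P$. Every $(p,p')\in e$ admits such a $P$, because $e=e^{q+2}$.

Suppose that $z_1,\dots,z_L$ have support $e$, and consider a path from $p$ to $p'$ on $z_1\cdots z_L$. Its states at factor boundaries move monotonically along $e$, which gives:

> **(F)** Apart from at most $q$ factors, the $z_i$ form at most $q$ stretches of consecutive factors. In each stretch, all boundary states lie in one component $P$, and $p\to P\to p'$.

For $\sigma(z)=e$, put $m_P(z)=\min_{p,p'\in P}M(z)_{pp'}$ and $m(z)=(m_P(z))_P$. A path from $P$ to $P$ on $z_1z_2$ is in $P$ after $z_1$. Hence

$$m_P(z_1z_2)\ge m_P(z_1)+m_P(z_2).\tag{3}$$

**Factorisation trees.** Fix a morphism into a finite semigroup $S$. A *factorisation tree* of a word has its letters as leaves. Each inner node either has two children or is *wide*, meaning that it has at least three children, all with the same idempotent image. By Simon's theorem [25], every non-empty word has such a tree of height at most $9|S|$. We identify nodes with intervals. A *segment* of a wide node is a non-empty union of consecutive children.

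Given a tree of height at most $H$, an integer $r\ge2$ and an *offset* $o\in\{1,\dots,r\}$, we cut an interval $J$ of leaves into *pieces*, starting at the root.

- A leaf is a piece.
- At an inner node with fewer than $2r$ children inside $J$, recurse into all children that meet $J$.
- At any other node, the children inside $J$ whose index is $o$ modulo $r$ are called *links*. The segment from the first link to the last is a piece, called a *core*. Recurse into the other children that meet $J$.

The $r-1$ children between two consecutive links form a *group*. A core, its links and its groups all have the same idempotent image.

**Lemma 1.** *There are at most $k_0=(2r+1)^H$ pieces. If the offset is uniformly random, each leaf lies in a link with probability at most $H/r$.*

*Proof.* A node produces at most $2r+1$ recursive calls and cores in total. A leaf lies in at most $H$ non-root nodes, and each has index $o$ modulo $r$ with probability $1/r$. ∎

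## 3 Growth rates over finite executions

### 3.1 Definitions and examples

**Definition 2.** Each variable has a finite alphabet, and all variables range over words of a common length $n\ge1$. *Terms* are given by

$$t::=[L]\ \mid\ \Pi c\ \mid\ t+t\ \mid\ t\cdot t\ \mid\ t^a\ \mid\ \textstyle\sum_x t\ \mid\ \max_x t\ \mid\ \min_x t.$$

Here $[L]$ is the characteristic function of a regular language of tuples of words. The map $c$ assigns a non-negative rational to each tuple of letters, and $\Pi c$ is the product of these weights over all positions. The exponent $a$ is rational, with the convention $0^a=0$. A closed term denotes a sequence $t(n)$.

**Example 3.** A *finite-state channel* has an initial state and rational probabilities $\Pr(b,s'\mid a,s)$ of emitting $b$ and moving to $s'$ when it reads $a$ in state $s$. Its law $W(y\mid x)$ is a term, obtained by summing over sequences of transitions. So is the argument of the logarithm in (1).

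Likewise, the sum of the entries of a product $M_{x_1}\cdots M_{x_n}$ of non-negative rational matrices is a term. Applying $\max_x$ or $\min_x$ gives terms whose growth rates are the joint and the lower spectral radius. ◁

We will show that logarithms of terms belong to the following class.

**Definition 4.** A function $F\colon A^+\to\mathbb R$ is *tame* if, from a rational $\varepsilon>0$, one can compute a number $N$, an alphabet $B$ and a min-plus automaton $\mathcal A$ over $A\times B$ such that

$$\Big|F(w)-\max_{x\in B^{|w|}}\mathcal A(w,x)\Big|\le\varepsilon|w|\qquad\text{whenever }|w|\ge N.$$

All closure properties below are effective. The usual automata constructions show that tame functions are closed under:

- sums, non-negative rational multiples and binary maxima;
- case distinctions on a regular language, and non-erasing substitutions of letters;
- maxima over lifts.

The lifts may be restricted to a regular set, provided one is allowed. Indeed, $|F(w)|\le C|w|$ on long words for a computable $C$, so forbidden lifts can be given the value $-C|w|$.

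### 3.2 An approximate complementation property

**Proposition 5.** *If $F$ is tame, then so is $-F$.*

It suffices to treat $F(w)=\max_x\mathcal A(w,x)$. After an affine rescaling, the costs lie in $[0,1]$. Think of a player Max choosing $x$ and a player Min choosing a run. We show that Min can move first. He writes an *advice* word $Y$, of length $|w|$ and depending only on $w$. He then answers every $x$ with a random MSO-definable run of expected cost at most $F(w)+\varepsilon|w|$. This run need not be a best reply to $x$.

Let $\Lambda(u)=\{\sigma(u,x)\mid x\in B^{|u|}\}$. This is a morphism into the semigroup $2^R$. Put $H=9\cdot2^{|R|}$. Fix a word $w$ with positions $[0,n)$ and a factorisation tree of $w$ for $\Lambda$ of height at most $H$. All segments of a wide node $\nu$ have the same image, written $\Lambda(\nu)$.

For an interval $I$, a relation $s\in\Lambda(w[I])$ and a distribution $\theta$ on non-empty subsets $T$ of $s$, called *targets*, define

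$$V(I,s,\theta)=\max_{x:\ \sigma(w[I],x)=s}\ \sum_T\theta(T)\min_{(p,p')\in T}M(w[I],x)_{pp'}.$$

This value lies in $[0,|I|]$ and is $|I|$-Lipschitz in $\theta$ for the $\ell_1$ norm. We identify a component $P$ of an idempotent $e$ with the target $P\times P$. For a distribution on components, $V(I,e,\theta)$ is then the maximum of $\theta\cdot m(w[I],x)$ over the lifts with support $e$.

**Definition 6.** A *slope* is a function $a(e,\theta)\in[0,1]$ of an idempotent and a distribution on its components. A segment $J$ of $\nu$ is *$\delta$-flat* with slope $a$ if the children of $\nu$ in $J$ have length at most $\delta|J|$, and

$$\big|V(J',e,\theta)-a(e,\theta)|J'|\big|\le\delta|J|$$

for all segments $J'\subseteq J$ of $\nu$, all idempotents $e\in\Lambda(\nu)$ and all $\theta$.

The next lemma describes almost all intervals at once with a single advice word. Its proof adapts the stopping-time, or corona, decompositions of harmonic analysis [11].

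**Lemma 7.** *From $\mathcal A$ and a rational $\delta>0$, one can compute a number $k$, an advice alphabet and MSO formulas that cut every interval $I$ into at most $k$ cells. Each cell is labelled* lost*,* single *or* flat*. Single cells have length one. Each non-lost cell $J$ carries a number $\ell_J$, and each flat cell a slope, both from computable finite sets.*

*For every $w$, there are an advice word encoding its tree and a set $G$ of at most $\delta n$ positions such that flat cells are segments of at least two children, and for every $I\not\subseteq G$:*

1. *each flat cell is $\delta$-flat with the indicated slope;*
2. *the lost cells have total length at most $\delta|I|+|I\cap G|$;*
3. *$\sum_J\big|\ell_J|I|-|J|\big|\le\delta|I|$, where $J$ ranges over the non-lost cells.*

*Proof.* Let $\kappa$ be a sufficiently small constant multiple of $\min(\delta,1)$. Constants in $O(\cdot)$ are absolute, while $C_1,C_2$ are computable from $\mathcal A$ and $\kappa$.

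*Superadditive functions.* For each idempotent, fix a finite $\kappa$-net of distributions on its components. For a depth $d$, an idempotent $e$, a point $\theta$ of its net and an interval $J$ of integers, let

$$S(J)=\sum_\nu V(J_\nu,e,\theta).$$

The sum ranges over the wide nodes $\nu$ of depth $d$ with $e\in\Lambda(\nu)$. The set $J_\nu$ is the union of the children of $\nu$ contained in $J$, and contributes 0 if empty. Then $0\le S(J)\le|J|$, and (3) gives $S(J\cup J')\ge S(J)+S(J')$ for adjacent intervals. Let $\mathbf v(J)$ be the vector of all the ratios $S(J)/|J|$. Its dimension $b$ does not depend on $w$.

*Dyadic intervals.* We use the classical one-third shift. Choose $h$ with $n\le4^{h-1}<4n$. Repeatedly halving the root $[0,4^h)$ gives a first system of dyadic intervals. Translating it by $-(4^h-1)/3$ gives a second. Both roots contain $[0,n)$. At length $2^j\ge2$, endpoints from different systems are at least $2^j/4$ apart. So every $I\subseteq[0,n)$ lies in a dyadic interval of length at most $8|I|$.

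In each system, the root is a *top*. If $\Delta$ is a top, so are the maximal dyadic $\Delta'\subset\Delta$ with $\|\mathbf v(\Delta')-\mathbf v(\Delta)\|_\infty>\kappa$. Partition a top $\Delta$ into these next tops and the remaining singletons. By superadditivity, the length-weighted mean of $\mathbf u=\mathbf 1-\mathbf v$ over the parts is at least $\mathbf u(\Delta)\ge0$ in each coordinate. Hence

$$\sum_{\Delta'}|\Delta'|\,\|\mathbf u(\Delta')\|_2^2-|\Delta|\,\|\mathbf u(\Delta)\|_2^2\ \ge\ \sum_{\Delta'}|\Delta'|\,\|\mathbf u(\Delta')-\mathbf u(\Delta)\|_2^2.$$

Summed over all tops, the left side telescopes. The tops of a system therefore have total length at most $4^h(1+b/\kappa^2)$. Call *special* the tops of both systems and the nodes of the tree of $w$. Their total length is at most $C_1n$.

*Calm intervals.* An interval $I\subseteq[0,n)$ is *calm* if no special interval of length at least $\kappa|I|$ has an endpoint within distance $8|I|$ of $I$. Since leaves are special, this forces $\kappa|I|>1$.

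Let $I$ be calm, and let $\Delta\supseteq I$ be dyadic with $|\Delta|\le8|I|$. Let $\mathbf a$ be the value of $\mathbf v$ on the least top of that system containing $\Delta$. No top of length at least $\kappa|I|$ lies in $\Delta$. So $\mathbf v$ is within $\kappa$ of $\mathbf a$ on all dyadic subintervals of $\Delta$ of length at least $\kappa|I|$.

Pack an interval $J\subseteq\Delta$ with the shortest such subintervals. This gives $S(J)\ge\mathbf a_S|J|-O(\kappa)|I|$. Apply the same bound to the two parts of $\Delta\setminus J$, and subtract from $S(\Delta)$. This gives the matching upper bound, so

$$\big|S(J)-\mathbf a_S|J|\big|=O(\kappa)|I|\qquad\text{for all }J\subseteq I.$$

Now $I$ contains an interval of the first system of length at least $|I|/4$. By calmness, the least top containing that interval contains $I$. We may therefore replace $\mathbf a$ in the last estimate by the value of $\mathbf v$ on the least top of the *first* system containing $I$, rounded down to multiples of $\kappa$.

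Let $\nu$ be the least node containing $I$. Each child of $\nu$ that meets $I$ has an endpoint in $I$, and so has length less than $\kappa|I|$. Thus $\nu$ is wide, and $I_\nu$ misses at most $2\kappa|I|$ positions of $I$. By the estimate and the Lipschitz property of $V$, the segment $I_\nu$ is $\delta$-flat. Its slope is read from the rounded vector, at the depth of $\nu$ and the nearest net point. We cut $I$ into the flat cell $I_\nu$, with $\ell_{I_\nu}=1$, and at most two lost cells.

*Other intervals.* Let $I$ be non-calm, with $2^j\le|I|<2^{j+1}$. Use the grid of the first system whose step is the largest power of two not exceeding $\max(1,\kappa2^j)$. Let $I^-$ be the union of the grid intervals contained in $I$, and $I^+$ the union of those meeting $I$. Call $(I^-,I^+)$ a *frame*. We have $|I^+\setminus I^-|=O(\kappa)|I^-|$.

A special interval $c$ can violate calmness only at scales with $2^j\le|c|/\kappa$. At each such scale it accounts for $O(\kappa^{-2})$ frames, of length $O(2^j)$. Consider the family consisting of the tops of the first system and one interval $I^+$ per frame, all intersected with $[0,n)$. Its total length is at most $C_2n$. Put $D=\lceil C_2/\kappa\rceil$, and let $G$ be the set of positions in more than $D$ members. Then $|G|\le\kappa n$.

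For each frame, cut $I^-$ into its $O(1/\kappa)$ grid intervals. For $D$ rounds, halve every part that is neither calm nor a singleton. Singletons become single cells, and calm parts are cut as above. Any other part is declared lost. It lies in $D+1$ non-calm dyadic intervals, each of which is its own frame, so it is contained in $G$.

For a non-lost cell, let $\ell_J$ be $|J|/|I^-|$ rounded to a multiple of $\kappa/k$, where $k=O(2^D/\kappa)$ bounds the number of cells. With two further lost cells, this partition satisfies items 1–3 for every interval between $I^-$ and $I^+$.

*The advice.* Discard the members of the family that are contained in $G$. A retained member through a position of $G$ contains the nearest position outside $G$ on the left or on the right. So each position lies in at most $2D$ retained members. These members can therefore be split into $2D$ families of disjoint intervals.

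The advice records the tree of $w$ and these families, on separate tracks. A top carries its rounded vector and its nesting rank, which is at most $D$. A frame carries its labelled partition.

The formulas use the first retained frame with $I^-\subseteq I\subseteq I^+$. If there is none, they apply the rule for calm intervals. If that rule is undefined or does not give a segment of at least two children, they declare $I$ lost. Suppose that $I\not\subseteq G$ and that no retained frame applies. Then $I$ is calm, since otherwise its own frame would be retained, and the tops containing $I$ are retained. So the rule is correct. ∎

**Plans.** Fix this advice, an integer $r\ge2$ and a lift $x$ of $w$. For each wide node $\nu$, view $(w,x)[\nu]$ as a word whose letters are the children of $\nu$. Fix a factorisation tree $\mathcal T_\nu$ of this word for $\sigma$, of height at most $H$.

Consider an interval $I$, its support $s=\sigma((w,x)[I])$, a distribution $\theta$ on targets, and an offset. Cut each flat cell of $I$ into at most $k_0$ pieces, by Lemma 1 applied to its tree $\mathcal T_\nu$. Count every other cell as one piece. A *plan* for a target $T$ chooses:

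- a state at each piece boundary, so that the two states of each piece form a pair in its support, and the outermost two form a pair in $T$;
- for each core $i$, with support $e_i$ and boundary states $p,p'$, a component $P_i$ with $p\to P_i\to p'$.

Every target has a plan. A *mixed plan* $\tau$ gives a distribution on plans for each target. Together with $\theta$, it induces a law $\theta_i$ for each $P_i$. With $\max\emptyset=0$, put

$$U(\tau)=\mathbb E[\text{cost on the single cells}]+\sum_{J\text{ flat}}\ \max_{\text{cores }i\text{ in }J}V(J,e_i,\theta_i).$$

This quantity ignores the lengths of the cores, which an MSO formula cannot compare. The next lemma shows that Min loses little by ignoring them, because Max could have chosen them freely.

**Lemma 8.** *If $I\not\subseteq G$ and $\delta\le1/k_0$, then*

$$\min_\tau U(\tau)\le V(I,s,\theta)+O(k_0^2q^2\delta^{1/4})\,|I|.$$

*Proof.* Consider the finite game in which Min picks a plan for each target. In each flat cell $J$ that has a core, Max picks a core $i$ and a lift $y$ of $w[J]$ with support $e_i$. The payoff is the cost on the single cells plus the sum of the numbers $m_{P_i}(w[J],y)$, averaged over $\theta$. The value of this game is $\min U$.

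By the minimax theorem, Max has an optimal mixed strategy. For a core $i$ in the cell $J_i$, let $\lambda_i$ be the probability that he picks it. Let $c_i$ be the conditional mean of $m(w[J_i],y)/|J_i|$, or $0$ if $\lambda_i=0$. Then

$$\sum_T\theta(T)\min_{\text{plans for }T}\Big(\text{cost on single cells}+\sum_i\lambda_i|J_i|\,c_i(P_i)\Big)\ge\min U.\tag{4}$$

We turn this mixed strategy into one lift. Fix a core, and write $J,e,c$ for its data. We claim that every segment $K\subseteq J$ has a lift $y$ with support $e$ such that, for all $(p,p')\in e$,

$$M(w[K],y)_{pp'}\ge|K|\min_{p\to P\to p'}c(P)-O(q^2\delta^{1/4})|J|.\tag{5}$$

Cut $K$ into at most $\delta^{-1/2}+1$ segments $K_j$ of length at most $2\sqrt\delta\,|J|$. Every distribution $\theta'$ on components satisfies $|J|\,\theta'\cdot c\le V(J,e,\theta')$. Flatness therefore gives

$$V(K_j,e,\theta')\ge|K_j|\,\theta'\cdot c-2\delta|J|.$$

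By the minimax theorem again, there is a random lift $y_j$ with support $e$ such that $\mathbb E\,m_P(w[K_j],y_j)\ge|K_j|c(P)-2\delta|J|$ for every $P$.

Choose the $y_j$ independently. For each $P$, the variances of the $m_P(w[K_j],y_j)$ sum to at most $2\sqrt\delta\,|J|^2$. By Kolmogorov's maximal inequality and a union bound, there is an outcome in which all partial sums, for all $P$, are within $2\sqrt q\,\delta^{1/4}|J|$ of their means. Applying (F) to this outcome proves (5).

Now cut each flat cell $J$ afresh into as many segments as it has pieces. It has at least $k_0$ children, each of length at most $\delta|J|$. So we can give the segment replacing core $i$ a length of at least $(\lambda_i-O(k_0\delta))|J|$. Lift that segment using (5). Lift every other segment with the support of the piece it replaces. This is possible because all segments of a node have the same image under $\Lambda$. Outside the flat cells, keep $x$.

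The new lift of $w[I]$ has support $s$. A path on it with endpoints in $T$ yields a plan for $T$, by taking its boundary states and the minimising components in (5). Its cost is at least the bracket in (4), minus $O(k_0^2q^2\delta^{1/4})|I|$. Averaging over $T$ proves the lemma. ∎

*Proof of Proposition 5.* Min uses a recursive procedure. A call receives an interval $I$, a distribution $\theta$ and a target $T$, and returns a path on $(w,x)[I]$ with endpoints in $T$. The first call has $I=[0,n)$, and $\theta$ is concentrated on the set of initial–final pairs in $\sigma(w,x)$. For this call, $V(I,s,\theta)\le F(w)$.

A call draws a uniform offset and forms the pieces. Let $\widetilde U$ be obtained from $U$ by replacing $V(J,e_i,\theta_i)$ with $\ell_Ja_J(e_i,\theta_i)$, where $a_J$ is the slope of $J$, and by multiplying the cost on each single cell $J$ by $\ell_J$. The call selects $\tau$ minimising $\widetilde U$ among the mixed plans whose probabilities are multiples of $1/N_0$, where $N_0=\lceil q^{2kk_0+1}/\delta\rceil$.

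There are at most $q^{2kk_0+1}$ plans, so rounding the probabilities changes $U$ by at most $\delta|I|$. If $I\not\subseteq G$, Lemma 7 gives $\big|U-|I|\widetilde U\big|\le2\delta|I|$. Hence $U(\tau)\le\min U+5\delta|I|$.

The call then draws a plan for $T$ from $\tau$. On a piece that is not a core, it takes any path between the prescribed states. In core $i$, it calls itself on each group, with distribution $\theta_i$ and target $P_i\times P_i$. It completes the path across the links, which is possible because $p\to P_i\to p'$ and $P_i\times P_i\subseteq e_i$.

*Depth.* Suppose that a core is formed at a node $\mu$ of $\mathcal T_\nu$. A core formed within one of its groups belongs either to a strict descendant of $\nu$, or to $\nu$ and a strict descendant of $\mu$. So there are at most $H^2+1$ levels of calls. All calls on one level share a fresh offset and a fresh uniform seed in $\{1,\dots,N_0\}$ for drawing plans.

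*Cost.* Condition on all the offsets. They determine the interval and the distribution of every call, and by induction the target of a call has law $\theta$. Call $V(I,s,\theta)$ the *budget* of a call. Its *own cost* is the cost incurred outside its groups. We claim that

$$\mathbb E[\text{own cost}]+\sum\text{budgets of subcalls}\le\text{budget}+|\text{links}|+|I\cap G|+O(k_0^2q^2\delta^{1/4})|I|.\tag{6}$$

If $I\subseteq G$, this holds because the left side is at most $|I|$. Otherwise, consider a core $i$ occupying a segment $K$ of a cell $J$. By (3) and flatness, the budgets of its groups sum to at most

$$V(K,e_i,\theta_i)\le\frac{|K|}{|J|}V(J,e_i,\theta_i)+2\delta|J|.$$

So all these budgets and the single cells contribute at most $U(\tau)+2k_0\delta|I|$. The other pieces of flat cells are individual children, of total length at most $k_0\delta|I|$. Lemmas 7 and 8 now give (6).

Sum (6) over all calls. The budgets telescope, and the calls on one level have disjoint intervals. By Lemma 1, the expected cost of the run is at most

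$$F(w)+(H^2+1)\big(H/r+O(k_0^2q^2\delta^{1/4})\big)n.$$

Choosing first $r$ and then $\delta$ makes this at most $F(w)+\varepsilon n$.

*Definability.* Trees of bounded height are encoded by boundedly many sets of positions. The choice of $\tau$ is a computable function of finitely many possible data: labels, supports, letters of single cells, and $\theta$, whose denominators divide $N_0^{H^2}$. Resolve all remaining choices lexicographically. For each of the finitely many random outcomes, the run is then MSO-definable from $(w,Y,x)$. Whenever an arbitrary advice $Y$ fails to define an accepting run, use the lexicographically least accepting run instead.

Let $c(w,Y,x)$ be the average cost of these runs. An unambiguous automaton computes it by guessing and checking them. We always have $c(w,Y,x)\ge\mathcal A(w,x)$, so

$$F(w)\le\min_Y\max_x c(w,Y,x)\le F(w)+\varepsilon n.$$

By unambiguity, $\mathcal B(w,Y)=\min_x(-c(w,Y,x))$ is computed by a min-plus automaton. Thus $\max_Y\mathcal B(w,Y)$ is within $\varepsilon n$ of $-F(w)$. ∎

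In particular, tame functions are closed under binary minima and minima over lifts.

### 3.3 Computing growth rates

We eliminate sums by an argument in the spirit of the method of types. The lifts fall into few classes, and an automaton can compute the logarithm of the size of each class.

**Lemma 9.** *Let $F$ be tame over $A\times B$ and let $L$ be regular. The function*

$$w\mapsto\log\sum_{x:\ (w,x)\in L}2^{F(w,x)},$$

*taken to be 0 when the sum is empty, is tame.*

*Proof.* Let $n=|w|$. At a cost of $\varepsilon n$, assume that $F(w,x)=\max_y\mathcal A(w,x,y)$. The *colour* of a block $(u,v)$ consists of:

- its image in the syntactic semigroup of $L$;
- the set of matrices $M(u,v,y)/|u|$, for all $y$, with finite entries rounded down to multiples of $\varepsilon$.

The number of colours has a computable bound $K$ that is independent of the block length. Choose $\ell$ with $\log K\le\varepsilon\ell$. Cut words into blocks of length $\ell$, the last block absorbing the remainder.

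Call two lifts of $w$ equivalent if they give the same sequence of colours. There are at most $2^{\varepsilon n}$ classes. Within a class, membership in $L$ is constant and $F$ varies by at most $\varepsilon n$. Let $E(w,x)$ be the logarithm of the size of the class of $x$. The required function is then within $2\varepsilon n$ of

$$\max_{x:\ (w,x)\in L}\big(F(w,x)+E(w,x)\big).$$

A class is a product of sets of blocks, so $E$ is a sum of contributions of individual blocks. After rounding, an unambiguous automaton computes it within $\varepsilon n$. ∎

**Lemma 10.** *Let $F$ be tame over a one-letter alphabet, viewed as a function of the length. From $\varepsilon>0$ one can compute $N$, $d$ and rationals $c_0,\dots,c_{d-1}$ such that $|F(n)/n-c_{n\bmod d}|\le\varepsilon$ for all $n\ge N$.*

*Proof.* First let $F(n)=\max_{|x|=n}\mathcal A(x)$, with costs in $[0,1]$, and let $\varepsilon<1$. Put $d=|R|!$, choose $r\ge2H/\varepsilon$, and choose $N\ge2k_0/\varepsilon$. We claim that, for every $n\ge N$ and all sufficiently large $n'\equiv n\pmod d$,

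$$F(n')/n'\ge F(n)/n-2\varepsilon.$$

Take an optimal word $x$ of length $n$. Decompose it by Lemma 1, with an offset whose links have total length at most $Hn/r$. Write each core as $z_ig_iz_i'$, where $z_i,z_i'$ are its first and last links. The $g_i$ have total length $\mu\ge(1-\varepsilon)n$.

Replace every $g_i$ by $g_i^K$. By (F), an accepting run on the new word costs at least $(K-q)\sum_im_{P_i}(g_i)$, for some components $P_i$ lying between its states at the ends of the cores. The same boundary states give a run on $x$ of cost at most $\sum_im_{P_i}(g_i)+\varepsilon n$. So the new word has value at least $(K-q)(F(n)-\varepsilon n)$.

This bound survives the insertion, next to $g_1^K$, of further words with support $\sigma(g_1)$. Some word with that support has length at most $|R|$, so another has length exactly $d$. Take the largest $K\equiv1\pmod d$ with $n+(K-1)\mu\le n'$, and pad to length $n'$. Since $n'\le(K+d)n$, the claim follows.

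For a general tame $F$, apply the claim to approximations of both $F$ and $-F$, using Proposition 5. We obtain common $N,d$ such that $|F(n')/n'-F(n)/n|\le4\varepsilon$ for each $n\ge N$ and all large $n'\equiv n$. Any two congruent lengths beyond $N$ thus give ratios within $8\varepsilon$. Evaluate the approximation of $F$ at one length in each class, and rescale $\varepsilon$. ∎

**Theorem 11.** *Given a closed term $t$, one can compute $\limsup_n t(n)^{1/n}$ and $\liminf_n t(n)^{1/n}$.*

*Proof.* By induction, the set on which a term is positive is effectively regular, and on this set its logarithm agrees with a tame function. For $\Pi c$, round the logarithms of the positive weights. Products become sums. Powers become rational multiples, with Proposition 5 handling negative exponents. A sum of two terms is within a factor 2 of their maximum. The three binders are handled by closure under maxima, Proposition 5 and Lemma 9.

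For a closed term, the set of lengths with $t(n)>0$ is thus effectively ultimately periodic, and Lemma 10 applies. ∎

### 3.4 Capacities of finite-state channels

Let $W$ be a finite-state channel with input alphabet $X$. For $\alpha>0$ with $\alpha\ne1$, and a prior $P$ on $X^n$, Sibson's information of order $\alpha$ is

$$I_\alpha(P)=\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_xP(x)W(y\mid x)^\alpha\Big)^{1/\alpha}.$$

It lies between $0$ and $n\log|X|$ [26]. The *Rényi capacity* is $C_\alpha(n)=\max_PI_\alpha(P)$. At order 1 one uses Shannon's mutual information, and $C_\infty(n)/n$ is the quantity (1).

**Theorem 12.** *Given a finite-state channel with rational probabilities, and an order $\alpha$ that is $\infty$ or a positive rational other than 1, one can compute $\limsup_nC_\alpha(n)/n$ and $\liminf_nC_\alpha(n)/n$.*

*Proof.* For $\alpha=\infty$, apply Theorem 11. Otherwise we must eliminate the maximum over priors, which is not a term construct. We use Arimoto's iteration [3], and check that the number of steps needed for an error of $\varepsilon n$ does not depend on $n$.

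Put $\beta=1/\alpha$ and $\gamma=1/(1-\beta)$. Define

$$R_P(y)=\sum_xP(x)W(y\mid x)^\alpha,\qquad S_P=\sum_yR_P(y)^\beta,$$

$$g_P(x)=S_P^{-1}\sum_yW(y\mid x)^\alpha R_P(y)^{\beta-1}.$$

Then $I_\alpha(P)=\gamma\log S_P$. For an everywhere positive $P$, the next prior is $P'=Pg_P^\gamma/Z$, where $Z=\sum_xP(x)g_P(x)^\gamma$. It is again positive.

Apply Jensen's inequality to $u\mapsto u^\beta$, with weights $P(x)W(y\mid x)^\alpha/R_P(y)$, and sum over $y$. As $\gamma\beta+1=\gamma$, we get $S_{P'}\le Z^{1-\beta}S_P$ if $\beta>1$, and the reverse inequality if $\beta<1$. In both cases,

$$I_\alpha(P')-I_\alpha(P)\ge\log Z.\tag{7}$$

Let $P_*$ be an optimal prior, with associated $R_*$ and $S_*$. We claim that

$$\gamma\sum_xP_*(x)\log g_P(x)\ge\alpha\big(C_\alpha(n)-I_\alpha(P)\big).\tag{8}$$

If $\beta>1$, Hölder's inequality gives $\sum_xP_*(x)g_P(x)\le(S_*/S_P)^{1/\beta}$. Concavity of the logarithm and $\gamma<0$ then give (8).

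If $\beta<1$, first-order optimality gives $g_{P_*}=1$ on the support of $P_*$. For $x$ in that support, $W(y\mid x)^\alpha R_*(y)^{\beta-1}/S_*$ is therefore a distribution on $y$. Its average under $P_*$ is $R_*^\beta/S_*$. Two applications of Jensen's inequality yield

$$\sum_xP_*(x)\log g_P(x)\ \ge\ \log\frac{S_*}{S_P}+(\beta-1)\sum_y\frac{R_*(y)^\beta}{S_*}\log\frac{R_P(y)}{R_*(y)}\ \ge\ \frac1\beta\log\frac{S_*}{S_P},$$

which gives (8).

Start from the uniform prior $P_0$ and let $P_{j+1}=P_j'$. By (7) and (8),

$$\alpha\big(C_\alpha(n)-I_\alpha(P_j)\big)\le\sum_xP_*(x)\log\frac{P_{j+1}(x)}{P_j(x)}+I_\alpha(P_{j+1})-I_\alpha(P_j).$$

The right sides for $j<T$ sum to at most $2n\log|X|$. So some $j<T$ has $I_\alpha(P_j)\ge C_\alpha(n)-2n\log|X|/(\alpha T)$.

Each $P_j(x)$ is a term. The logarithm of the positive closed term $\sum_{j<T}S_{P_j}^\gamma$ is within $2n\log|X|/(\alpha T)+\log T$ of $C_\alpha(n)$. Hence $C_\alpha$ is tame, and Lemma 10 applies. ∎

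The theorem cannot be extended to order 1. No algorithm approximates the Shannon capacity of all finite-state channels within $1/5$, even among the information-stable ones, for which it equals $\lim_nC_1(n)/n$ [13].

## 4 Dimension and expectation for HyperLTL

### 4.1 Definitions and examples

A system $\mathcal K$ is now a finite Markov chain with rational initial and transition probabilities. As in [15], its states are labelled by letters of $\Sigma=\mathbb W^{\mathrm{AP}}$. Here $\mathrm{AP}$ is a finite set of propositions, $\mathbb W\subset[0,1]$ is a finite set of rationals, and $|\Sigma|\ge2$. The set $\mathbb T(\mathcal K)$ consists of the traces of the paths all of whose finite prefixes have positive probability.

Two traces whose longest common prefix has length $n$ are at distance $|\Sigma|^{-n}$. The associated Hausdorff dimension $\dim$ takes values in $[0,1]$, with $\dim\emptyset=0$.

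**Definition 13.** The formulas of $\mathrm{HyperLTL}_{\mathrm{rate}}$ are given by

$$\begin{aligned}\psi&::=\forall\pi\,\psi\mid\exists\pi\,\psi\mid\mathsf D\pi\,\psi\mid\mathsf E\pi\,\psi\mid\chi\\ \chi&::=\varphi\mid\mathbf{Avg}\,\varphi\mid f(\chi,\dots,\chi)\\ \varphi&::=p_\pi\mid f(\varphi,\dots,\varphi)\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf U_\eta\,\varphi.\end{aligned}$$

Each $f\colon[0,1]^k\to[0,1]$ is continuous, and is given by algorithms for its values and a modulus of continuity. Negation $1-x$, disjunction $\max$ and conjunction $\min$ are examples. Each $\eta$ is a computable sequence of rationals in $[0,1]$ that decreases to 0.

An atom $p_\pi$ gives the current weight of $p$ on $\pi$, and $\mathbf X$ moves one step. Writing $\varphi(i)$ for the value at position $i$, the value of $\varphi_1\mathbf U_\eta\varphi_2$ is

$$\sup_i\min\Big(\eta_i\varphi_2(i),\ \min_{j<i}\eta_j\varphi_1(j)\Big).$$

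The operator $\mathbf U$ is the same without the factors $\eta$. The quantifiers $\forall$ and $\exists$ are the infimum and supremum over $\mathbb T(\mathcal K)$. For a trace assignment $\Pi$, the new constructs are interpreted by

$$\begin{aligned}[\![\mathbf{Avg}\,\varphi]\!](\Pi)&=\limsup_n\frac1n\sum_{i<n}\varphi(i),\\ [\![\mathsf D\pi\,\psi]\!](\Pi)&=\sup_{v\in[0,1]}\min\Big(v,\ \dim\{t\in\mathbb T(\mathcal K)\mid[\![\psi]\!](\Pi[\pi\mapsto t])\ge v\}\Big),\\ [\![\mathsf E\pi\,\psi]\!](\Pi)&=\mathbb E_{t\sim\mathcal K}\,[\![\psi]\!](\Pi[\pi\mapsto t]).\end{aligned}$$

The expectation is formally an upper integral. All the integrands that we use will be Borel.

**Example 14.** For a Boolean $\psi$, the value of $\mathsf D\pi\,\psi$ is the dimension of the set of traces satisfying $\psi$, as intended in (2). Replacing $\forall$ by $\mathsf E$ in (2) gives the expected dimension of the observer's uncertainty. For a general $\psi$, a high value means that many traces have high quality.

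The reduction to lassos in [15] is unavailable here. The set of lassos has dimension 0. Moreover, on a Boolean system generating all traces, $\exists\pi\,(\mathbf{Avg}\,p_\pi\wedge\mathbf{Avg}\,\neg p_\pi)$ has value 1, whereas lassos achieve only $1/2$. ◁

### 4.2 Model checking for HyperLTL_rate

Following [15], *promise model checking* asks whether the value of a closed formula on $\mathcal K$ is above or below a rational threshold. Any answer is allowed in case of equality.

**Prenex functions and types.** A *prenex function* on $A^\omega$ has the form

$$\Phi(w)=Q_1x_1\cdots Q_kx_k\ g(\beta_1,\dots,\beta_l,\bar c_1,\dots,\bar c_b).$$

Each $Q_j$ is a supremum or infimum over $B_j^\omega$, for a finite alphabet $B_j$. The $\beta_i$ are characteristic functions of $\omega$-regular languages of tuples $(w,x_1,\dots,x_k)$. Each $\bar c_i$ is the upper average of rational letter weights $c_i$ in $[0,1]$. The payoff $g$ has values in $[0,1]$ and is computable, with a computable non-decreasing modulus of continuity $\omega_g$.

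Take a morphism $h_k$ onto a finite semigroup such that each $\beta_i(u_1u_2\cdots)$ depends only on the sequence $h_k(u_1),h_k(u_2),\dots$. Büchi's transition morphism has this property [24]. For finite words, define *types* by

$$\mathrm{tp}_k(u)=\Big(h_k(u),\ \big(c_i(u)/|u|\big)_i\Big),\qquad \mathrm{tp}_{j-1}(u)=\{\mathrm{tp}_j(u,x)\mid x\in B_j^{|u|}\},$$

where $c_i(u)$ is the total weight of $u$. Likewise, put $h_{j-1}(u)=\{h_j(u,x)\mid x\in B_j^{|u|}\}$. Each $h_j$ is a morphism into a finite semigroup.

At level $k$, two types are at distance 2 if their first components differ. Otherwise, their distance is the largest difference between their averages. At lower levels we use the Hausdorff distance. By induction, whether $\mathrm{dist}(\mathrm{tp}_0(u),t)\le1$ depends only on $h_0(u)$ and $t$.

Fix a rational $0<\delta<1/6$. Let $N_k$ be the finite set of pairs of a semigroup element and a vector of multiples of $\delta$ in $[0,1]$. Let $N_{j-1}$ be the set of non-empty subsets of $N_j$. Rounding all averages down gives the *rounded type* of a word. It belongs to $N_0$ and is within $\delta$ of its type.

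We define $\Phi_\delta$ on $N_0^\omega$ by imitating $\Phi$. The quantifier $Q_j$ chooses one element from each set in the current sequence. On the resulting sequence in $N_k^\omega$, the $\beta_i$ are read from the first components. Each $\bar c_i$ is replaced by

$$\limsup_m\sum_{j<L}\delta(1-\delta)^ja_{m-j},$$

where $a_m$ is the corresponding average in the $m$-th entry and $(1-\delta)^L\le\delta$.

The payoff now has finitely many possible arguments, each attained on an effectively $\omega$-regular set. Hence $\Phi_\delta$ has finitely many values and $\omega$-regular level sets. By approximating $g$ at these arguments, we can compute the value of $\Phi_\delta$ on any lasso.

**Lemma 15.**

1. *If $w$ and $w'$, cut into blocks of one fixed length, have the same sequence of rounded types, then $|\Phi(w)-\Phi(w')|\le\omega_g(\delta)$.*
2. *Let $w=u_1u_2\cdots$ with $|u_1\cdots u_m|/|u_1\cdots u_{m+1}|\to1-\delta$, and let $t_m\in N_0$. Suppose that $\mathrm{dist}(\mathrm{tp}_0(u_m),t_m)$ is always at most 1 and eventually at most $4\delta$. Then $|\Phi(w)-\Phi_\delta(t_1t_2\cdots)|\le\omega_g(6\delta)$.*
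3. *$\Phi$ is Borel.*

*Proof.* In items 1 and 2, any choice for a quantifier on one side can be matched block by block on the other, preserving the hypothesis. So it suffices to compare payoffs at level $k$, where the $\beta_i$ agree.

In item 1, the upper averages differ by at most $\delta$. In item 2, the relative length of $u_{m-j}$ in $u_1\cdots u_m$ tends to $\delta(1-\delta)^j$. Keeping only the last $L$ blocks costs at most $\delta$ in the limit, and so does considering only prefixes that end at a block boundary. Replacing the block averages costs at most $4\delta$.

For item 3, fix block lengths as in item 2 and let $t_m$ be the rounded type of $u_m$. As $\delta\to0$, this exhibits $\Phi$ as a uniform limit of Borel functions. ∎

**Eliminating dimension.** We use Billingsley's lemma [4] in the following form. For a probability measure $\mu$ on $\Sigma^\omega$, let

$$d_\mu(x)=\liminf_n-\tfrac1n\log_{|\Sigma|}\mu\big(x[0,n)\,\Sigma^\omega\big).$$

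If $d_\mu\le a$ on a Borel set, that set has dimension at most $a$. If $d_\mu\ge a$ on a Borel set of positive measure, that set has dimension at least $a$.

**Lemma 16.** *Given $\mathcal K$, a formula without $\mathsf E$ and $\varepsilon>0$, one can compute a prenex function of its free variables that is uniformly within $\varepsilon$ of it.*

*Proof.* The temporal operators, $\mathbf{Avg}$ and the quantifiers are 1-Lipschitz for the uniform norm, and the connectives are effectively uniformly continuous. We may therefore approximate from the inside out.

In a formula $\varphi$, truncate the discounting sequences, as in [2, 15], and round the connectives. The result has finitely many rational values and effectively $\omega$-regular level sets [2]. For $\mathbf{Avg}\,\varphi$, add a track listing these values at all positions. Its correctness is $\omega$-regular. Bind it by an innermost supremum, with payoff 0 when it is incorrect. The restriction of a variable to $\mathbb T(\mathcal K)$ also moves into the payoff: forbidden traces receive 0 under $\exists$ or $\mathsf D$, and 1 under $\forall$.

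It remains to eliminate $\mathsf Dx$ in front of a prenex function $\Phi(w,x)$, with $x$ ranging over $\Sigma^\omega$. Choose $\delta$ with $\omega_g(\delta)\le\varepsilon$, and then $\ell$ with $\log_{|\Sigma|}|N_0|\le\varepsilon\ell$. Cut $(w,x)$ into blocks $(u_i,v_i)$ of length $\ell$. Let $n_i$ be the number of words $v$ such that $(u_i,v)$ has the same rounded type as $(u_i,v_i)$. Put

$$\rho(w,x)=\liminf_m\frac1{m\ell}\sum_{i\le m}\log_{|\Sigma|}n_i.$$

We claim that $\mathsf Dx\,\Phi$ is within $\varepsilon$ of $\sup_x\min(\Phi,\rho)$.

Fix $w$ and $x$. The lifts giving the same rounded types as $x$ form a product set. Its uniform product measure has $d_\mu=\rho(w,x)$ throughout the set, so the set has dimension at least $\rho(w,x)$. By Lemma 15, $\Phi\ge\Phi(w,x)-\varepsilon$ on it. This gives one inequality.

For the other, let $\mu$ choose each block independently, by first drawing uniformly a rounded type available with $u_i$, and then drawing uniformly a word that gives this type. Then $d_\mu(x)\le\rho(w,x)+\varepsilon$ for all $x$. So $\{x\mid\rho(w,x)\le a\}$ has dimension at most $a+\varepsilon$. If $\{x\mid\Phi(w,x)\ge v\}$ has a larger dimension, it therefore contains a point with $\rho>a$. The claim follows.

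Finally, label every position of block $i$ with a rational approximation of $1-\ell^{-1}\log_{|\Sigma|}n_i$. The correctness of this track is $\omega$-regular, and its upper average approximates $1-\rho$. Thus $\sup_x\min(\Phi,\rho)$ is approximated by a prenex function. ∎

**Computing expectations.** The idea is that long blocks of a random trace, cut at suitable places, all have nearly the same type. We find that type using Section 3.

**Lemma 17.** *Given a prenex function $\Phi$ and a finite Markov chain with rational probabilities on its alphabet $A$, one can compute $\mathbb E\,\Phi$.*

*Proof.* Fix $\delta$ as above.

*Renewal.* Choose a state $s$ in each bottom strongly connected component. A *loop* at $s$ is a non-empty word $y$ ending in $s$ such that $sy$ is a path. The images of these loops under $h_0$ form a finite semigroup $S$. Choose an idempotent $e$ in its minimal ideal, so that $eSe$ is a group, and choose a loop $z$ with $h_0(z)=e$.

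Almost surely, the random path $w$ has a shortest prefix $uz$ with $u$ non-empty and $z$ one of the chosen loops. Condition on this prefix. Cut the rest into words $y_1,y_2,\dots$, each the shortest continuation that ends in $zz$ and satisfies $e\,h_0(y_i)=e$.

This condition is regular and can be met after any history: return to $s$, read $z$, read a loop giving the inverse in $eSe$, and read $zz$. Hence the $y_i$ are independent and identically distributed, and their lengths have computable exponential tail bounds. Write $y_i=y_i'z$ and $Y_i=zy_i'$. Then

$$w=uY_1Y_2\cdots,\qquad h_0(Y_i)=e.$$

*Distance to a type.* For $t\in N_j$, put $D_t(v)=|v|\,\mathrm{dist}(\mathrm{tp}_j(v),t)$. At level $k$, this is a regular case distinction between maxima of additive functions. At lower levels,

$$D_t(v)=\max\Big(\max_x\min_{t'\in t}D_{t'}(v,x),\ \max_{t'\in t}\min_xD_{t'}(v,x)\Big).$$

So $D_t$ is tame, by Proposition 5. Moreover, replacing a factor $y$ by a word $y'$ with $h_j(y')=h_j(y)$ changes $D_t$ by at most $2(|y|+|y'|)$. This is clear at level $k$. It passes to lower levels because each lift of $y$ is matched by a lift of $y'$ with the same image, and conversely.

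*The typical type.* Replace every $Y_i$ longer than $\ell$ by $z$, and call the result $\widetilde Y_i$. Choose $\ell\ge|z|$ so that

$$\mathbb E\big[2(|Y_i|+|z|)\,\mathbf 1_{|Y_i|>\ell}\big]\le\delta.$$

The $\widetilde Y_i$ range over a finite set, with rational probabilities. For $t\in N_0$, let $f_t=D_t(\widetilde Y_1\cdots\widetilde Y_m)$. It is a tame function of $m$ independent letters, and changing one letter changes it by at most $4\ell$.

The bounded differences inequality [18] gives $\mathbb E\exp(\lambda(f_t-\mathbb Ef_t))\le\exp(2\lambda^2\ell^2m)$ for all real $\lambda$. For $\lambda>0$, it follows that

$$0\le\lambda^{-1}\log\mathbb E\,2^{\lambda f_t}-\mathbb Ef_t\le2\lambda\ell^2m.$$

For rational $\lambda$, the function $m\mapsto\log\mathbb E\,2^{\lambda f_t}$ is tame by Lemma 9. Taking $\lambda$ small shows that $m\mapsto\mathbb Ef_t$ is tame. By Lemma 10, we compute $N,d$ such that, for every $t$, the ratio $\mathbb Ef_t/m$ varies by at most $\delta/2$ over the multiples $m\ge N$ of $d$.

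Search for such an $m$ and a type $t$ with $\mathbb Ef_t\le2\delta m\,\mathbb E|\widetilde Y_1|$. Both sides are computable rationals. The search terminates, because $\min_tf_t\le\delta|\widetilde Y_1\cdots\widetilde Y_m|$ and each of the finitely many $f_t$ has standard deviation $O(\ell\sqrt m)$.

*Conclusion.* Cut $w$ into the block $u_1=u$, followed by blocks $u_j$ made of $m_j=d\lceil(1-\delta)^{-j}\rceil$ consecutive words $Y_i$. The following hold almost surely.

- By the strong law of large numbers, $|u_j|/m_j\to\mathbb E|Y_1|$, and the lengths grow as required in Lemma 15.
- By the same law, truncation changes $D_t(u_j)$ by at most $(\delta+o(1))m_j$.
- By bounded differences and the Borel–Cantelli lemma, the truncated value is within $o(m_j)$ of its mean.

Since $\mathbb E|Y_1|\ge\mathbb E|\widetilde Y_1|\ge1$, we get $\mathrm{dist}(\mathrm{tp}_0(u_j),t)\le4\delta$ eventually. All $u_j$ with $j\ge2$ have image $e$, so this distance is at most 1 for all of them. Let $t_u$ be the rounded type of $u$. By Lemma 15, almost surely

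$$|\Phi(w)-\Phi_\delta(t_u\,t^\omega)|\le\omega_g(6\delta).$$

The value on this lasso is computable. Enumerate prefixes $uz$ until their total probability exceeds $1-\delta$, and take the weighted sum of the corresponding values. This sum is within $\omega_g(6\delta)+\delta$ of $\mathbb E\,\Phi$. ∎

**Theorem 18.** *Let $\mathbf Q$ be a finite sequence over $\{\forall,\exists,\mathsf D,\mathsf E\}$.*

1. *If $\mathbf Q\in\mathsf E^*\{\forall,\exists,\mathsf D\}^*$, the value of a closed $\mathrm{HyperLTL}_{\mathrm{rate}}$ formula with prefix $\mathbf Q$ on a system $\mathcal K$ is computable, and promise model checking is decidable. One algorithm handles all these prefixes.*
2. *Otherwise, promise model checking for prefix $\mathbf Q$ is undecidable, even with Boolean labels and an LTL quantifier-free part.*

*Proof.* For item 1, Lemmas 15 and 16 show that the formula under the expectations is an effective uniform limit of Borel prenex functions. By Fubini's theorem, the expectations combine into one over a product chain. If there are none, use a one-state chain. Compose with the labelling and apply Lemma 17. Under the promise, increasing the precision eventually separates the value from the threshold.

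For item 2, the *value* of a probabilistic automaton is the supremum of its acceptance probabilities. It is undecidable to distinguish rational probabilistic automata of value at least $2/3$ from those of value at most $1/3$ [17]. Take such an automaton, with alphabet $A$, states $S$ and one initial state.

Let $\mathcal K$ emit independent, identically distributed triples $(a,\xi,s)$ with independent components. The component $a$ is uniform in $A\cup\{\#\}$, and $s$ is uniform in $S$. The component $\xi\colon S\times A\to S$ is a random map whose entries follow the transition probabilities. Encode the triples of positive probability by a surjection from a Boolean alphabet $\Sigma$, splitting each probability evenly among its preimages. Then $\mathbb T(\mathcal K)=\Sigma^\omega$.

Read the letters $a_m$ on $\pi$ and the pairs $(\xi_m,s_m)$ on $\pi'$. The occurrences of $\#$ end successive *rounds*. A round occupying positions $i,\dots,j$ is *consistent* if $s_i$ is initial and $s_{m+1}=\xi_m(s_m,a_m)$ for $i\le m<j$. It is *accepting* if $s_j$ is final. The statement that there is a first consistent round and that it is accepting is first-order definable, hence expressible by an LTL formula $\varphi$.

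For fixed $\pi$, the rounds are independent. A round carrying $u\#$ is consistent with probability $|S|^{-|u|-1}$. Conditionally on this, it is accepting with exactly the acceptance probability of $u$. Thus $\mathsf E\pi'\varphi$ never exceeds the value of the automaton. On the traces $\pi$ that start with $(u\#)^m$, it converges uniformly to the acceptance probability of $u$ as $m\to\infty$, and these traces form a set of dimension 1.

Consequently, $\exists\pi\,\mathsf E\pi'\varphi$ and $\mathsf D\pi\,\mathsf E\pi'\varphi$ both equal the value of the automaton, and $\forall\pi\,\mathsf E\pi'\neg\varphi$ equals one minus that value. The prefix $\mathbf Q$ contains one of these three patterns as a subsequence. Let its other quantifiers bind unused variables. They do not change the value, since $\dim\mathbb T(\mathcal K)=1$. The threshold $1/2$ then satisfies the promise and distinguishes the two cases. ∎

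The algorithm in item 1 halts whenever the promise holds. It need not halt when the value equals the threshold.

## 5 Conclusion

Counting at exponential scale can be nested freely with maximisation and minimisation, as long as one asks for approximate values. Over finite executions, this computes the growth rates of all terms and the Rényi capacities of finite-state channels at positive rational orders other than 1. Over infinite executions, it adds a dimension quantifier to HyperLTL with continuous quality operators. Expectations can be placed in front of all other quantifiers, and every other placement makes the promise problem undecidable.

The algorithms are far from practical. Promise model checking inherits the non-elementary lower bound of HyperLTL, and we have not determined its dependence on the precision for a fixed prefix. It would also be useful to find conditions on systems and formulas that allow expectations below other quantifiers, and to treat attackers who choose public inputs adaptively.

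## References

1. E. Ábrahám and B. Bonakdarpour. HyperPCTL: A temporal logic for probabilistic hyperproperties. *QEST*, 2018.
2. S. Almagor, U. Boker and O. Kupferman. Formally reasoning about quality. *J. ACM* 63(3), 2016.
3. S. Arimoto. Computation of random coding exponent functions. *IEEE Trans. Inf. Theory* 22(6), 1976.
4. P. Billingsley. *Ergodic Theory and Information*. Wiley, 1965.
5. F. Biondi, A. Legay, B. F. Nielsen, P. Malacaria and A. Wąsowski. Information leakage of non-terminating processes. *FSTTCS*, 2014.
6. V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters* 41(2), 2000.
7. C. Braun, K. Chatzikokolakis and C. Palamidessi. Quantitative notions of leakage for one-try attacks. *MFPS*, 2009.
8. M. Carelli and B. Finkbeiner. Disintegration temporal logic for probabilistic hyperproperties. arXiv:2607.15223, 2026.
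9. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe and C. Sánchez. Temporal logics for hyperproperties. *POST*, 2014.
10. T. Colcombet and L. Daviaud. Approximate comparison of functions computed by distance automata. *Theory Comput. Syst.* 58(4), 2016.
11. G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.
12. A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin and S. Toruńczyk. Energy and mean-payoff games with imperfect information. *CSL*, 2010.
13. D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nature Communications* 9, 2018.
14. B. Finkbeiner, C. Hahn and H. Torfah. Model checking quantitative hyperproperties. *CAV*, 2018.
15. S. Graepler, B. Monmege and J.-M. Talbot. Reasoning about quality in hyperproperties. *CSL*, 2026; long version on arXiv.
16. T. A. Henzinger, P. Kebis, N. Mazzocchi and N. E. Saraç. Quantitative language automata. *CONCUR*, 2025; long version arXiv:2506.05158.
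17. O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
18. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
19. D. Mestel. Quantifying information flow in interactive systems. *CSF*, 2019.
20. T. Meyerovitch and A. Young. Rationality and computability of the covering radius for sofic shifts. arXiv:2603.21449, 2026.
21. J. Michaliszyn and J. Otop. Non-deterministic weighted automata evaluated over Markov chains. *J. Comput. Syst. Sci.* 108, 2020.
22. G. Smith. On the foundations of quantitative information flow. *FoSSaCS*, 2009.
23. L. Staiger. Kolmogorov complexity and Hausdorff dimension. *Inf. Comput.* 103(2), 1993.
24. W. Thomas. Automata on infinite objects. *Handbook of Theoretical Computer Science*, vol. B, 1990.
25. I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.* 72(1), 1990.
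26. S. Verdú. α-mutual information. *Information Theory and Applications Workshop*, 2015.
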